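# A Queueing Proof of Convergence for Stochastic Resource Allocation Over Fading Multiple Access and Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Wang and Gao's convergence theorem for constant-stepsize dual iterations that maximize a concave utility of average user rates. The fading is stationary and ergodic, with a continuous distribution and finite capacity, and the rate requests are strictly feasible. The distance from the iterate to the optimal multipliers is dominated by a single-server queue whose load can be made arbitrarily small, and such a queue is almost always empty. The only limit theorem needed is the ergodic theorem. We cap the variables in the per-slot maximizations, since without a safeguard the iterations can become undefined and the theorem fails. Sufficiently large caps leave the optimal utility and multipliers unchanged.**

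***Index Terms*—Ergodic fading, Lindley recursion, resource allocation, stochastic subgradient method.**

## I. Introduction

The ergodic capacity regions of fading multiple-access and broadcast channels are attained by greedy rate and power allocations that depend on a few Lagrange multipliers [1]–[3]. Wang and Gao [4] proposed to learn these multipliers on-line by stochastic gradient steps on the dual function. Their main result [4, Theorem 1] says that, from any starting point, the long-run probability of being far from the optimum vanishes with the stepsize. No Markov or mixing property of the fading is assumed.

The proof in [4] shows that a deterministic averaged system converges, locks the random iterates to it, and then invokes a hovering theorem. The last two steps come from the averaging theory in [5], and two Lipschitz conditions required there are referred to another paper. Other analyses of such iterations concern time averages for independent channel states [6], [7]. Work on dependent data uses mixing or forgetting conditions [8], [9], or a rate in the ergodic theorem together with decreasing steps [10].

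The closest argument we know is that of Huang and Neely [11], who show that queue backlogs are attracted to a unique optimal multiplier when there are finitely many network states. They establish a multi-slot drift in conditional expectation, and then use an exponential Lyapunov function to bound time-averaged deviation probabilities. Their drift requires averaging that is uniform over all past histories, which ergodicity does not supply.

This paper proves the theorem of [4] without an averaged system, conditional expectations, or any smoothness of the dual function. Time is cut into frames. By convexity, a typical frame moves a distant iterate a fixed amount toward the optimum. The remaining frames act as rare arrivals to a queue. The whole convergence argument is in Section III-C.

Both ingredients have precedents. The frame estimate is a pathwise form of the drift in [11], and follows the incremental subgradient inequality of Nedić and Bertsekas [12]. Sample-path frames also appear in [13]. The queue estimate is the maximal ergodic inequality, obtained through Loynes' construction [14] and Garsia's argument [15]. Our contribution is to join the two, which controls each individual iterate under ergodicity alone.

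The statement in [4] needs one repair. A run of deep fades can make a power price negative, and the next allocation then does not exist. Appendix C shows that the theorem, read with no safeguard, fails already for one Rayleigh-fading user. We keep the recursion, without projection, and cap the variables in its two maximizations. Appendix A proves that large caps do not alter the optimum.

Section II fixes the models. Section III treats the multiple-access channel and Section IV the broadcast channel. Section V concludes.

## II. System Models

There are $J$ users with channel gains $h=(h_1,\dots,h_J)$, and all noises are Gaussian with unit variance. In the multiple-access channel the access point receives $\sum_j\sqrt{h_j}X_j$ plus noise. In the broadcast channel user $j$ receives $\sqrt{h_j}X$ plus noise.

The gains $h[n]$ in slots $n=0,1,\dots$ are known at all terminals and form a stationary ergodic process with a continuous cumulative distribution function (cdf). We use continuity only through $\Pr\{h>0\}=1$. The capacities are finite, that is, $\mathbb E\log(1+h_j)<\infty$ for every $j$.

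*Notation:* Vector inequalities hold componentwise, $\|\cdot\|$ is the Euclidean norm, $[a]^+:=\max(a,0)$, and $\mathbb I\{\cdot\}$ is an indicator.

## III. Fading Multiple Access Channel

We first recall the allocation problem and the iterations, and then prove convergence.

### A. Ergodic Capacity Region

For powers $p\ge0$, let $\mathcal C_g(h,p)$ be the set of rates $r\ge0$ with $\sum_{j\in S}r_j\le\log(1+\sum_{j\in S}h_jp_j)$ for every set $S$ of users. A power policy $p(\cdot)$ with finite mean supports the average rates

$$\mathcal C_f(p(\cdot)):=\Big\{\bar r\ge0:\ \sum_{j\in S}\bar r_j\le\mathbb E\log\Big(1+\sum_{j\in S}h_jp_j(h)\Big)\ \ \forall S\Big\}.\tag{1}$$

These are exactly the means of the rate policies $r(h)\in\mathcal C_g(h,p(h))$. The capacity region $\mathcal C(\bar P)$ is the union of the sets (1) over all policies with $\mathbb E\,p(h)\le\bar P$ [1].

### B. Utility Maximization and Its Dual

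Given a utility $U:\mathbb R_+^J\to\mathbb R$ and rate requests $\bar R\ge0$, the problem is

$$U^*:=\max\{U(\bar r):\ \bar r\ge\bar R,\ \bar r\in\mathcal C(\bar P)\}.\tag{2}$$

We assume the following.

**(A1)** $U$ is concave, it is continuous on $\{x\ge\bar R\}$, and some $\bar r\in\mathcal C(\bar P)$ satisfies $\bar r>\bar R$.

Assumption (A1) of [4] implies this one. There $\bar R$ is interior to $\mathcal C(\bar P)$, so $\bar R>0$ and continuity follows from concavity.

For $\Lambda=(\mu,\lambda)\in\mathbb R^{2J}$, the dual function is

$$D(\Lambda):=\sup\big\{U(x)+\mu^T(\bar r-x)+\lambda^T(\bar P-\mathbb E\,p(h))\big\},\tag{3}$$

where the supremum is over $x\ge\bar R$, $p(\cdot)$ and $\bar r\in\mathcal C_f(p(\cdot))$. Let $\mathcal L^*$ be its set of minimizers. The supremum splits into two subproblems:

$$\max_{x\ge\bar R}\ U(x)-\mu^Tx,\tag{4}$$

$$\max_{p\ge0,\ r\in\mathcal C_g(h,p)}\ \mu^Tr-\lambda^Tp.\tag{5}$$

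Either may have no solution, for instance (5) when some $\lambda_j<0$. We therefore add the caps

$$x_j\le\kappa,\qquad p_j\le\kappa\qquad(j=1,\dots,J).\tag{6}$$

Let $x^*(\mu)$ and $(r^*,p^*)(\Lambda,h)$ be any measurable choice of solutions under (6). Let $d(\Lambda,h)$ be the sum of the two capped maxima and $\lambda^T\bar P$, and put $D_\kappa(\Lambda):=\mathbb E\,d(\Lambda,h)$. The next lemma, proved in Appendix A, says that the caps cost nothing.

*Lemma 1:* Under (A1), $\mathcal L^*$ is nonempty and compact, and $\min D=U^*$. There is a constant $\kappa_0\ge\max_j\max(\bar P_j,\bar R_j)$ such that, for every $\kappa\ge\kappa_0$, the minimizers of $D_\kappa$ are exactly $\mathcal L^*$ and $\min D_\kappa=U^*$.

We fix $\kappa\ge\kappa_0$ from now on.

### C. Stochastic Resource Allocation Under Ergodic Fading

The iterations of [4] start from any $\hat\Lambda[0]\in\mathbb R^{2J}$ and read

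$$\hat\Lambda[n+1]=\hat\Lambda[n]-\beta\,g(\hat\Lambda[n],h[n]),\qquad g:=(r^*-x^*,\ \bar P-p^*).\tag{7}$$

The function $d(\cdot,h)$ is a maximum of affine functions, and $g$ is the slope of one that attains the maximum. By (6), every slope has norm at most $G(h):=\sum_j(\log(1+\kappa h_j)+2\kappa)$, which is integrable. Hence $d(\cdot,h)$ is convex and $G(h)$-Lipschitz, and $g$ is a subgradient with $\|g\|\le G(h)$. These facts and Lemma 1 are all that the analysis of (7) uses.

Write $\rho(\Lambda):=\operatorname{dist}(\Lambda,\mathcal L^*)$ and $B:=\mathbb E\,G(h)+1$, and fix $\epsilon>0$. The set $\{\rho=\epsilon\}$ is compact and misses $\mathcal L^*$, so there is $c\in(0,B]$ with

$$D_\kappa(y)\ge U^*+4c\epsilon\qquad\text{whenever }\rho(y)=\epsilon.\tag{8}$$

Let frame $k$ consist of the $N$ slots $kN,\dots,kN+N-1$. Let $G_k$ and $d_k(\cdot)$ be the averages of $G(h[n])$ and $d(\cdot,h[n])$ over this frame. Call the frame *good* if

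$$G_k\le B\qquad\text{and}\qquad|d_k(y)-D_\kappa(y)|\le c\epsilon\ \ \text{whenever }\rho(y)\le\epsilon,$$

and *bad* otherwise. Define the *arrivals*

$$A_k:=(G_k+c)\,\mathbb I\{\text{frame }k\text{ is bad}\}.$$

They form a stationary sequence that depends on neither $\beta$ nor the iterates.

When $G_0\le B$, both $d_0$ and $D_\kappa$ are $B$-Lipschitz. Frame $0$ is then good as soon as $|d_0-D_\kappa|\le c\epsilon/2$ on a fixed finite $c\epsilon/(4B)$-net of the compact set $\{\rho\le\epsilon\}$. By the ergodic theorem, time averages of an integrable function of $h[n]$ converge to its mean in $L^1$. Applying this to $G$ and to $d$ at the net points gives

$$\mathbb E A_0\le\mathbb E|G_0-\mathbb E\,G(h)|+(B+c)\Pr\{\text{frame }0\text{ is bad}\}\longrightarrow0\quad\text{as }N\to\infty.\tag{9}$$

The distance to $\mathcal L^*$ is dominated by a queue with these arrivals and service rate $c$.

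*Lemma 2:* If $s:=\beta N\le c\epsilon/(2B^2)$, then on every sample path $Z_k:=[\rho(\hat\Lambda[kN])-2\epsilon]^+/s$ satisfies

$$Z_{k+1}\le[Z_k+A_k-c]^+.\tag{10}$$

*Proof:* Put $\Lambda:=\hat\Lambda[kN]$ and $\rho:=\rho(\Lambda)$. Throughout frame $k$, the iterate stays within $sG_k$ of $\Lambda$. Thus $Z_{k+1}\le Z_k+G_k$, which is (10) for a bad frame. If the frame is good and $\rho<\epsilon$, then $Z_{k+1}=0$ because $sB\le\epsilon$.

Suppose the frame is good and $\rho\ge\epsilon$. Let $z\in\mathcal L^*$ be nearest to $\Lambda$. The point $y:=z+(\epsilon/\rho)(\Lambda-z)$ has $\rho(y)=\epsilon$, so (8) and goodness give $d_k(y)-d_k(z)\ge2c\epsilon$. By convexity,

$$d_k(\Lambda)-d_k(z)\ge2c\rho.\tag{11}$$

For a slot $n$ of the frame, expand the square in (7), apply the subgradient inequality, and use $\|\hat\Lambda[n]-\Lambda\|\le sB$:

$$\|\hat\Lambda[n+1]-z\|^2\le\|\hat\Lambda[n]-z\|^2-2\beta\big(d(\Lambda,h[n])-d(z,h[n])\big)+2\beta sB\,G(h[n])+\beta^2G(h[n])^2.$$

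Summing over the frame and using (11) yields

$$\|\hat\Lambda[(k+1)N]-z\|^2\le\rho^2-4sc\rho+3s^2B^2\le\rho^2-2sc\rho.$$

The right side is therefore nonnegative, so $\rho\ge2sc$, and it is at most $(\rho-sc)^2$. The distance to $\mathcal L^*$ has dropped by at least $sc$, which gives (10). ∎

A lightly loaded queue is seldom busy, however its arrivals are correlated.

*Lemma 3:* Let $A_k\ge0$ be stationary and integrable. Let $Z_k\ge0$ satisfy (10), with $Z_0$ deterministic. Then $\Pr\{Z_k>0\}\le2\,\mathbb EA_0/c$ for all $k\ge2Z_0/c$.

*Proof:* Let $W_0:=0$ and $W_{k+1}:=[W_k+A_k-c/2]^+$. Induction gives

$$Z_k\le W_k+[Z_0-kc/2]^+,\qquad W_k=\max_{0\le m\le k}\ \sum_{i=m}^{k-1}(A_i-c/2).$$

By the first relation, it suffices to bound $\Pr\{W_k>0\}$. By the second and stationarity, $\mathbb EW_k\le\mathbb EW_{k+1}<\infty$. Taking expectations in

$$W_{k+1}\le W_k+A_k-(c/2)\,\mathbb I\{W_{k+1}>0\}$$

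now gives $\Pr\{W_{k+1}>0\}\le2\,\mathbb EA_0/c$. ∎

Let $\mathcal M(h)$ be the set of pairs $(r,p)$ that solve (5) under (6) for some $\Lambda\in\mathcal L^*$. Let $a[n]:=(r^*,p^*)(\hat\Lambda[n],h[n])$ be the allocation made in slot $n$.

*Theorem 1:* Assume the fading model of Section II, (A1), and $\kappa\ge\kappa_0$. For every $\hat\Lambda[0]$ and every $\epsilon>0$, the iterations (7) satisfy

$$\lim_{\beta\to0}\ \limsup_{n\to\infty}\ \Pr\{\operatorname{dist}(\hat\Lambda[n],\mathcal L^*)>\epsilon\}=0,\tag{12}$$

$$\lim_{\beta\to0}\ \limsup_{n\to\infty}\ \Pr\{\operatorname{dist}(a[n],\mathcal M(h[n]))>\epsilon\}=0.\tag{13}$$

If also $\mathcal L^*=\{\Lambda^*\}$, $U$ is strictly increasing in each rate, and $h$ has a density, then $\mathcal M(h)$ is almost surely a single point, the globally optimal allocation for (2).

*Proof:* Let slot $n$ lie in frame $k$. If $Z_k=0$ and the frame is good, then $\rho(\hat\Lambda[n])\le2\epsilon+sB\le3\epsilon$. A frame is bad with probability at most $\mathbb EA_0/c$. Lemmas 2 and 3 therefore give

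$$\Pr\{\rho(\hat\Lambda[n])>3\epsilon\}\le\frac{3\,\mathbb EA_0}{c}\qquad\text{for }\ \beta\le\frac{c\epsilon}{2NB^2},\quad n\ge N+\frac{2\rho(\hat\Lambda[0])}{c\beta}.\tag{14}$$

Let $n\to\infty$, then $\beta\to0$, and then $N\to\infty$. By (9), this proves (12).

For (13), let $\omega_\delta(h)$ be the supremum of the distances to $\mathcal M(h)$ of the capped solutions of (5) with $\rho(\Lambda)\le\delta$. The capped feasible set and $\mathcal L^*$ are compact, and a limit of maximizers is a maximizer. Hence $\omega_\delta(h)\downarrow0$ as $\delta\downarrow0$, for every $h$. By stationarity, the probability in (13) is at most

$$\Pr\{\rho(\hat\Lambda[n])>\delta\}+\Pr\{\omega_\delta(h[0])>\epsilon\}.$$

Apply (12) and let $\delta\to0$. The last assertion is a statement about the static problem, and is proved in Appendix B. ∎

The extra conditions in the last assertion are those behind the wording of [4], which speaks of a single $\Lambda^*$, takes the utility to be increasing, and uses continuous fading to exclude ties between users. The limits (12) and (13) do not need them.

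### D. Discussions

*1) Effect of the Caps:* For $\lambda>0$, the greedy solution [1] of the uncapped problem (5) has $p_j\le[\mu_j]^+/\lambda_j$. In the setting of the last assertion of Theorem 1, we have $\lambda^*>0$ (Appendix B). If $\kappa>\max_j\mu_j^*/\lambda_j^*$, the greedy allocation therefore obeys the caps near $\Lambda^*$. By (12), the power cap then binds with vanishing probability.

*2) Projection:* One may also project each iterate onto a closed convex set that contains $\mathcal L^*$ and $\hat\Lambda[0]$. This neither lengthens a step nor increases the distance to a point of $\mathcal L^*$, so the proof is unchanged. If the set lies in $\{\lambda>0,\ \mu\le\kappa\lambda\}$, the greedy allocation can be used in every slot.

*3) Speed:* The bound (14) applies after $O(1/\beta)$ slots. We claim no rate for its right side, which reflects the speed of the ergodic theorem for the given fading. The exponential tails in [11] are sharper, under stronger assumptions.

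## IV. Fading Broadcast Channel

For each $h$, the broadcast capacity region with total power $q$ is the union of the regions $\mathcal C_g(h,p)$ over $p\ge0$ with $\sum_jp_j=q$ [3]. The broadcast problem is thus (2) with the single budget $\mathbb E\sum_jp_j(h)\le\bar P$. The multiplier $\lambda$ becomes a scalar, and the last block of $g$ becomes $\bar P-\sum_jp_j^*$. We apply the caps (6) to the powers $p$ of this equivalent multiple-access channel.

The bound $G(h)$ remains valid, so Section III-C is unchanged. Appendix A applies with a scalar $u_2$ and $\Pi:=1+\bar P$, and Appendix B applies with all $\lambda_j$ equal. Hence Theorem 1 holds for the broadcast channel, whose rates and total power in slot $n$ are $r^*$ and $\sum_jp_j^*$.

## V. Conclusion

With its subproblems capped, the scheme of Wang and Gao converges under stationary ergodic fading for an elementary reason. Good frames reduce the distance to the optimal multipliers, bad frames contribute little on average, and the resulting queue is empty with probability close to one.

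## Appendix

### A. Proof of Lemma 1

For $u=(u_1,u_2)$, let $v(u)$ be the supremum of $U(x)$ over the variables of (3), subject to $\bar r-x=u_1$ and $\bar P-\mathbb E\,p(h)=u_2$. Define $v_\kappa$ in the same way under (6). Both functions are concave, because the right sides in (1) are concave in $p(\cdot)$. Extra power never shrinks (1), so $v(0)=U^*$. Maximizing first for fixed $u$ gives

$$D(\Lambda)=\sup_u\{v(u)+\Lambda^Tu\},\qquad D_\kappa(\Lambda)=\sup_u\{v_\kappa(u)+\Lambda^Tu\}.$$

Thus $D(\Lambda)\ge v(0)$, with equality exactly when $-\Lambda$ is a supergradient of $v$ at $0$. The same holds for $D_\kappa$ and $v_\kappa$.

A proper concave function that is finite near $0$ has a nonempty compact set of supergradients there [16, Theorem 23.4], and this set depends only on its values near $0$. It therefore suffices to show that $v$ is proper, finite near $0$, and equal to $v_\kappa$ near $0$.

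*Finiteness.* The bound

$$\bar r_j\le\mathbb E\log(1+h_j)+\mathbb E\,p_j(h)\tag{15}$$

confines $x$ to a bounded set for each $u$, so $v<\infty$. By (A1), some $\bar r>\bar R$ is supported within the budget, and so $\bar P>0$. Scaling this $\bar r$ and its policy by a factor slightly below one gives $\bar r>\bar R$ and $\mathbb E\,p(h)<\bar P$. Every small $u$ is then reached by taking $x=\bar r-u_1$ and adding constant power.

*Agreement.* Put $\Pi:=1+\sum_j\bar P_j$. Choose $\theta\ge1$ so that all gains lie in $[1/\theta,\theta]$ with probability at least $3/4$, and set

$$\kappa_0:=\theta(1+6\theta\Pi)+\max_j\mathbb E\log(1+h_j).$$

Let $\kappa\ge\kappa_0$ and $\|u\|_1\le1$, and consider any variables feasible for $v(u)$. By (15), the cap on $x$ already holds.

Let $\mathcal E$ be the event that all gains lie in $[1/\theta,\theta]$ and $\sum_jp_j\le4\Pi$. Markov's inequality gives $\Pr\{\mathcal E\}\ge1/2$. Move the power in excess of $\kappa$ onto $\mathcal E$:

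$$p_j':=\min(p_j,\kappa)+\frac{\mathbb E[p_j-\kappa]^+}{\Pr\{\mathcal E\}}\,\mathbb I\{\mathcal E\}.$$

Then $\mathbb E\,p'=\mathbb E\,p$. On $\mathcal E$ we have $\sum_jp_j'\le6\Pi\le\kappa$, so $p'$ obeys the caps everywhere.

Let $f_S(p):=\log(1+\sum_{j\in S}h_jp_j)$ and $j\in S$. Where $p_j'<p_j$, we have $p_j'=\kappa$ and hence $\partial_jf_S(p')\le1/\kappa$. Where $p_j'>p_j$, the event $\mathcal E$ holds and hence $\partial_jf_S(p')\ge1/(\theta(1+6\theta\Pi))\ge1/\kappa$. Concavity gives

$$f_S(p')-f_S(p)\ge\sum_{j\in S}\partial_jf_S(p')\,(p_j'-p_j)\ge\frac1\kappa\sum_{j\in S}(p_j'-p_j).$$

The right side has mean zero. Therefore $\mathcal C_f(p'(\cdot))\supseteq\mathcal C_f(p(\cdot))$, and $v_\kappa(u)=v(u)$. ∎

### B. Proof of the Last Assertion of Theorem 1

The capped policies form a closed convex subset of $L^1$ dominated by an integrable function, so they are weakly compact. Since $v_\kappa(0)=U^*$, some capped policy $(r^o,p^o)$ with $\mathbb E\,p^o=\bar P$ is optimal for (2).

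Together with $x^o:=\mathbb E\,r^o$, this policy attains the supremum $D(\Lambda^*)=U^*$ in (3). Hence $x^o$ solves (4), and $(r^o(h),p^o(h))$ almost surely solves (5), both without caps. Strict monotonicity of $U$ then forces $\mu^*>0$, and solvability of (5) forces $\lambda^*>0$. Every other optimal policy also attains the supremum in (3). It remains to show that the uncapped problem (5) has almost surely only one solution at $\Lambda^*$.

Order the users so that $\mu_1^*\ge\dots\ge\mu_J^*>\mu_{J+1}^*:=0$. For fixed $p$, successive decoding gives the largest weighted rate,

$$\sum_k(\mu_k^*-\mu_{k+1}^*)\log\Big(1+\sum_{j\le k}h_jp_j\Big).$$

By strict concavity, all solutions give the same received power $\sum h_jp_j$ to each group of users with equal weights. Since $h$ has a density, the prices $\lambda_j^*/h_j$ of received power are almost surely distinct. Only the cheapest user of each group can then transmit, so $p$ is unique. The transmitting users have distinct positive weights, so $r$ is unique too. This solution obeys the caps, and is therefore the only element of $\mathcal M(h)$. ∎

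### C. Failure Without a Safeguard

Take $J=1$, independent unit-mean exponential gains, $U(x)=\log(1+x)$, and any $\bar R$ allowed by (A1). Without caps, $x^*=\max(\bar R,1/\mu-1)$ and $p^*=[\mu/\lambda-1/h]^+$ for $\mu,\lambda>0$. The run breaks down if $\lambda<0$.

The optimal multiplier is determined by $\mu^*=U'(x^o)$ and $\mathbb E\,p^*=\bar P$, so $\mu^*/\lambda^*>\bar P$. Let $\mathcal B$ be a closed ball about $\Lambda^*$ on which $\mu>0$, $\lambda>0$ and $\mu/\lambda>\bar P$. Fix any sufficiently small $\beta$.

From each point of $\mathcal B$, the power $p^*$ has a density on $(0,\bar P)$ that is uniformly bounded below. So, with probability bounded below, $p^*<\bar P$ and the next $\lambda$ is at least $\beta\bar P/4$ away from every multiple of $\beta\bar P$. A bounded number of sufficiently deep fades then keeps $p^*=0$ and lowers $\lambda$ by $\beta\bar P$ per slot until it is negative. Meanwhile $\mu$ stays in a compact subset of $(0,\infty)$.

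Each visit to $\mathcal B$ is thus followed by a breakdown within a bounded time, with conditional probability bounded below. Almost surely, the run either breaks down or visits $\mathcal B$ only finitely often. The probability that $\hat\Lambda[n]$ exists and lies in $\mathcal B$ therefore tends to zero as $n\to\infty$, contrary to (12). ∎
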